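\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Tr}{\mathrm{Train}}
\newcommand{\Te}{\mathrm{Test}}
\newcommand{\rankalg}{\texttt{RANK}}
\newcommand{\tiers}{\texttt{TIERS}}

\title{Algorithm Selection for Active Learning with Drifting Candidates:\\ A Label Complexity Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
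A meta algorithm for active learning divides one labeling budget among $M$ candidate algorithms whose behavior changes over time. We ask how many labels it needs to be accurate on the examples proposed by \emph{every} candidate. In our model it sees the $M$ current proposals, labels one, and cannot return to earlier ones. Labels are binary, and the benchmark is the smallest worst-candidate error rate in a class of VC dimension $d$. For stationary candidates this is multi-distribution learning, whose cost is additive in $d$ and $M$. Under arbitrary drift, we show that the cost is a step function of the approximation factor. A hypothesis from the class with error at most $\alpha$ times the benchmark plus a small $\varepsilon$ takes $\widetilde\Theta((dM^{1/r}+M)/\varepsilon)$ labels, for every fixed $\alpha$ and integer $r\ge1$ with $2r-1<\alpha<2r+1$. If one only has to annotate the proposals, the same rate holds for $r<\alpha<r+1$. Without noise the cost is $\widetilde\Theta((d+M)/\varepsilon)$, as if there were no drift. If the unchosen proposals are hidden, learning a classifier costs $\widetilde\Theta(dM/\varepsilon)$ even without noise. The upper bounds hold for sequences fixed in advance on any domain, and for fully adaptive candidates on a known finite pool, with a logarithmic dependence on its size.
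\end{abstract}

\section{Introduction}
Active learning (AL) algorithms disagree about which examples deserve a label, and a practitioner seldom knows which of them to trust. Adaptive algorithm selection keeps $M$ candidates and lets a meta algorithm decide whose example is labeled next. \citet{zhang2023} showed that this works well for deep networks on imbalanced data. Their method, \texttt{TAILOR}, handles hundreds of candidates, many of them devoted to a single class, and it can beat all of them by combining them.

The theory of \texttt{TAILOR} leaves two gaps. It bounds regret in a class-diversity reward, whereas the purpose of collecting labels is accuracy. It also assumes that each candidate has a fixed label distribution, although the candidates change whenever the model is retrained. \citet{zhang2023} name this non-stationarity as a direction for future work. We study accuracy and non-stationarity together: \emph{can one labeling budget produce a classifier that is accurate on what every candidate asked for, when the candidates drift arbitrarily?}

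Splitting the budget evenly multiplies the usual cost of learning by $M$. For stationary sources, adaptive sampling replaces the product $dM$ by the sum $d+M$ \citep{blum2017,zhang2024,peng2024}. These methods find out which sources are difficult and then sample them again. Under drift, the difficult examples may be gone by the time they are recognized.

Our answer depends on the noise in an unusual way. Let $\OPT$ be the number of mistakes that the best hypothesis makes on its worst candidate. A candidate on which we have made $\OPT$ mistakes may be showing us something learnable, or it may only be noisy. We may have to wait for further mistakes to tell which. At that point the field of suspects shrinks by a factor of about $\OPT/d$, and the same dilemma starts again. Each narrowing costs another $\OPT$, so the best approximation factor counts the narrowings needed to get from $M$ candidates to one. Table~\ref{tab:main} gives the resulting rates.

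\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Proposals seen & Output & Guarantee & Labels\\
\midrule
All & Annotations & factor $r<\alpha<r+1$ & $(dM^{1/r}+M)/\varepsilon$\\
All & Member of the class & factor $2r-1<\alpha<2r+1$ & $(dM^{1/r}+M)/\varepsilon$\\
All & Any & no noise & $(d+M)/\varepsilon$\\
Chosen one only & Any classifier & factor $\alpha>1$, or no noise & $dM/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Labels needed under arbitrary drift for worst-candidate error rate $\alpha\,\OPT/T+\varepsilon$ after $T$ rounds, for fixed $\alpha$ and small $\varepsilon$. All entries are tight up to logarithmic factors (Theorem~\ref{thm:main}).}
\label{tab:main}
\end{table}

For binary classification with one irrevocable query per round, we contribute the following.
\begin{itemize}
\item We determine the exponent of $M$ for every constant approximation factor $\alpha>1$ away from the jumps. The jumps are at the integers for annotation and at the odd integers for proper learning. No constant factor allows a cost additive in $d$ and $M$, whatever the form of the output.
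\item We give a meta algorithm, \rankalg{}, that orders the candidates by estimated mistakes and selects the $k$-th with probability proportional to $1/k$. It works on a known finite pool, and the candidates may depend on the entire history.
\item We give a second algorithm, \tiers{}, for sequences fixed in advance on an arbitrary domain. It covers every VC class, including those that cannot be learned online.
\item We show that looking at the unlabeled proposals of the unchosen candidates is essential. Without them, one change of distribution makes the even split optimal up to logarithmic factors, even with no noise.
\end{itemize}

\section{Related Work}
\textbf{Algorithm Selection in Active Learning.}
\citet{baram2004} treated the choice of an AL algorithm as a bandit problem. Later work changed the reward and the selection rule \citep{hsu2015,pang2018,zhang2023,yin2026,gupta2026}, and \citet{pang2018} allowed non-stationary rewards. Bandit regret bounds in this setting concern the chosen reward. Our bounds concern classification error, and our lower bounds apply to every reward and every selection rule in our protocol.

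\textbf{Multi-Distribution Learning.}
\citet{blum2017} showed that $\widetilde O((d+M)/\varepsilon)$ samples suffice to learn $M$ fixed distributions with a common perfect classifier; see also \citet{chen2018,nguyen2018}. The agnostic problem was studied by \citet{haghtalab2022} and posed for VC classes by \citet{awasthi2023}. \citet{zhang2024} obtained approximation factor one with $\widetilde O((d+M)/\varepsilon^2)$ samples, using a mixture of hypotheses, and \citet{peng2024} obtained a similar bound. \citet{zhangzhou2025} study label complexity when unlabeled data are free. In all of these works the distributions are fixed.

The closest trade-off to ours is due to \citet{haghtalab2025}. For fixed distributions and no noise, they show that $r$ rounds of sampling cost about $dM^{\Theta(1/r)}/\varepsilon$. We place no limit on adaptivity. Our result can be read as saying that, under drift, each useful round of adaptivity is paid for in the approximation factor. \tiers{} builds on the personalized algorithm of \citet{blum2017}, which repeatedly trains on the sources that still fail a test. Our sources can leave and re-enter that set. Hiding an informative source among corrupted ones is an idea from \citet{qiao2018}; our lower bound nests it in time, with a bounded amount of noise for each source.

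\textbf{Online Prediction with Few Labels.}
Importance weighting for label-efficient prediction appears in \citet{cesabianchi2005}. \citet{cohen2014} consider parallel tasks that share one annotator, as we do, and bound the total number of mistakes of linear predictors. We control the worst task and exploit a common hypothesis. \rankalg{} uses specialists \citep{freund1997}, indexed by subsets of tasks in the spirit of \citet{koolen2012}, with the multiplicative update of \citet{gaillard2014}. Its analysis is a layered induction, a technique from balanced allocations \citep{azar1999}. What we add to these tools is sampling by rank and the resulting recursion between order statistics of the losses.

\textbf{Learning under Drift.}
Work on a single drifting source usually bounds the rate of change and measures error on the present distribution \citep{helmbold1994,mohri2012,hanneke2015}. We do not bound the change, and we measure error over each source's whole history. With one source this is trivial. The difficulty comes from dividing the labels.

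\section{Problem Statement}
\subsection{Notation}
Let $\cH\subseteq\{0,1\}^X$ be a known class of VC dimension at most $d$. There are $M\ge2$ candidates and $T$ rounds. In round $t$, candidate $i$ proposes $x_{t,i}\in X$, which has a hidden label $y_{t,i}\in\{0,1\}$. Write
\[
\ell_{t,i}(h)=|h(x_{t,i})-y_{t,i}|,\qquad L_{i,I}(h)=\sum_{t\in I}\ell_{t,i}(h),\qquad L_i=L_{i,[T]},\qquad \OPT=\min_{h\in\cH}\max_{i\in[M]}L_i(h).
\]
The letter $C$ denotes an absolute constant that may change from line to line. For an integer $r\ge1$ we use the cutoffs
\begin{equation}\label{eq:cut}
m_j=\lceil M^{1-j/r}\rceil\quad(0\le j\le r),\qquad\text{so that}\quad m_0=M,\quad m_r=1,\quad m_{j-1}/m_j\le 2M^{1/r}.
\end{equation}

\subsection{Selection Framework with Drifting Candidates}
Each round proceeds as follows.
\begin{enumerate}
\item The proposals $x_{t,1},\dots,x_{t,M}$ and their labels are fixed, and the proposals are revealed.
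\item The meta algorithm selects a candidate $a_t$ and observes $y_{t,a_t}$.
\end{enumerate}
Thus $T$ is also the number of labels. This is the framework of \citet{zhang2023} with batch size one, except that all candidates are run. We call the variant in which only $(x_{t,a_t},y_{t,a_t})$ is revealed, after the selection, \emph{bandit feedback}. In both variants only a current proposal can be labeled. This restriction matters, because a learner that could return to old proposals could treat each candidate's history as a fixed distribution.

An \emph{annotation} is an array $\hat y\in[0,1]^{T\times M}$. Fractional values stand for randomized predictions. Its error is
\[
\Err=\max_{i\in[M]}\sum_{t=1}^T|\hat y_{t,i}-y_{t,i}|.
\]
A \emph{classifier} $f:X\to[0,1]$ is evaluated through the annotation $\hat y_{t,i}=f(x_{t,i})$. It is \emph{proper} if $f\in\cH$. Error is measured on the proposals made during the run, which may differ from those a candidate would make if it were run alone.

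Each of our upper bounds uses one of the following assumptions.
\begin{assumption}[Pool setting]\label{asp:pool}
The domain $X$ is a known pool of $N$ examples. The proposals and labels of round $t$ may depend on everything that happened in earlier rounds.
\end{assumption}
This allows the candidates to be retrained on the labels collected so far. By Sauer's lemma, $\ln|\cH|\le d\ln(N+1)$.
\begin{assumption}[Stream setting]\label{asp:stream}
The domain $X$ is arbitrary. All proposals and labels are fixed before the first round.
\end{assumption}
By conditioning, this includes independent draws from any fixed sequence of distributions. Our lower bounds satisfy both assumptions at once, with $N$ polynomial in $M$ and $T$.

The \emph{minimax $\alpha$-regret} is the worst-case value of $\E[\Err]-\alpha\,\OPT$ for the best meta algorithm in the stream setting, maximized over classes of VC dimension at most $d$. Table~\ref{tab:main} records when it falls below $\varepsilon T$.

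\section{Rank-Based Algorithm Selection}
Both algorithms give more labels to the candidates on which they currently do worst. We first describe how they annotate, and then how annotations become a proper classifier. Neither algorithm needs to know $\OPT$.

\subsection{\rankalg{}}
A \emph{specialist} is a triple $e=(h,S,m)$ with $h\in\cH$, $S\subseteq[M]$ and $m\in[M]$. It is \emph{awake} for candidate $i$ in a round if $i\in S$ and the current rank of $i$ is at most $m$. Its prior weight is
\[
\pi_e=\frac{1}{|\cH|M}\,M^{-|S|}(1-1/M)^{M-|S|}.
\]
These weights sum to one. The set $S$ lets several candidates share the cost of learning $h$. The cutoff $m$ restricts the specialist to candidates that are sampled often, so that it can learn faster.

\begin{algorithm}[h]
\caption{\rankalg{}}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma\in(0,1/6]$. Let $\Lambda=\sum_{k=1}^M1/k$.
\STATE \textbf{Initialize:} weights $w_e=\pi_e$ and scores $\widehat E_i=0$.
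\FOR{$t=1,\dots,T$}
\STATE Let $k_{t,i}\in[M]$ be the rank of $i$ in decreasing order of score, with ties broken by index.
\STATE For each $i$, let $\hat y_{t,i}$ be the average of $h(x_{t,i})$ over the specialists $e=(h,S,m)$ awake for $i$, weighted by $w_e/m$.
\STATE Select $a=a_t$ with probability $1/(\Lambda k_{t,a})$. Observe $y_{t,a}$ and set $\ell_{t,a}=|\hat y_{t,a}-y_{t,a}|$.
\STATE Update $\widehat E_a\leftarrow\widehat E_a+\Lambda k_{t,a}\ell_{t,a}$.
\STATE For each $e=(h,S,m)$ awake for $a$, update $w_e\leftarrow w_e\big(1+\gamma\frac{k_{t,a}}{m}(\ell_{t,a}-\ell_{t,a}(h))\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{\tiers{}}
On an infinite domain, even thresholds cannot be predicted online. \tiers{} therefore annotates in hindsight. In round $t$ it holds nested tiers $[M]=A_0(t)\supseteq\dots\supseteq A_{r-1}(t)$ with $|A_j(t)|=m_j$, and we put $A_r(t)=\emptyset$. Each round is assigned to one tier and is used either for training or for testing.

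For an interval $I$, let $\Tr_j(i,I,h)$ be $2rm_j$ times the number of mistakes of $h$ on the examples labeled from candidate $i$ in the training rounds of tier $j$ within $I$. Define $\Te_j(i,I,h)$ in the same way from the testing rounds. The \emph{stay} $I_{j,i}(t)$ is the longest interval of rounds ending at $t$ throughout which $i$ was in tier $j$. It is empty if $i\notin A_j(t)$.

\begin{algorithm}[h]
\caption{\tiers{} (all ties are broken by fixed orderings)}
\begin{algorithmic}
\STATE \textbf{Input:} $r\ge1$.
\STATE \textbf{Initialize:} $A_j(1)=[m_j]$ and an arbitrary $h_{j,0}\in\cH$, for $0\le j<r$.
\FOR{$t=1,\dots,T$}
\STATE Draw a tier $j_t\in\{0,\dots,r-1\}$ and a role (training or testing) uniformly at random.
\STATE Select $a_t$ uniformly from $A_{j_t}(t)$ and observe $y_{t,a_t}$. Set $A_0(t+1)=[M]$.
\FOR{$j=0,\dots,r-1$}
\STATE Let $h_{j,t}$ minimize $\max_{i\in A_j(t+1)}\Tr_j(i,I_{j,i}(t),h)$ over $h\in\cH$.
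\STATE If $j<r-1$, let $A_{j+1}(t+1)$ be the $m_{j+1}$ members of $A_j(t+1)$ with the largest $\Te_j(i,I_{j,i}(t),h_{j,t})$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

To annotate candidate $i$, let $j$ be the last tier with $i\in A_j(T+1)$. For $l\le j$, let $s_l$ be the first round from which $i$ has remained in tier $l$ through round $T+1$. Then $1=s_0\le\dots\le s_j\le T+1$. For $l<j$, annotate the rounds $[s_l,s_{l+1}-1]$, if there are any, with $h_{l,s_{l+1}-2}$. Annotate $[s_j,T]$ with $h_{j,T}$.

\subsection{From Annotations to a Classifier}
Fitting a hypothesis to the annotations alone would turn a factor $r$ into $2r+1$. We obtain $2r-1$ by using true labels wherever they were sampled densely enough. For each candidate we choose a set $R_i$ of rounds and an estimate $\widehat L_i(h)$ of $L_{i,R_i}(h)$.
\begin{itemize}
\item For \rankalg{}, let $R_i=\{t:k_{t,i}\le m_{r-1}\}$ and $\widehat L_i(h)=\sum_{t\in R_i}\one\{a_t=i\}\Lambda k_{t,i}\ell_{t,i}(h)$.
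\item For \tiers{}, let $R_i=I_{r-1,i}(T)$ if $i\in A_{r-1}(T+1)$, and $R_i=\emptyset$ otherwise. Let $\widehat L_i(h)=\Tr_{r-1}(i,R_i,h)$.
\end{itemize}
The proper output is
\begin{equation}\label{eq:fit}
\hat h\in\arg\min_{h\in\cH}\max_{i\in[M]}\Big[\widehat L_i(h)+\sum_{t\notin R_i}|h(x_{t,i})-\hat y_{t,i}|\Big].
\end{equation}

\section{Analysis}
Our main theorem follows from two upper bounds and three lower bounds, which we state after it.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $d,M,T\ge2$ and $r\ge1$ be integers. Up to factors depending only on $\alpha$ and powers of $\ln(MT)$, the minimax $\alpha$-regret is
\begin{enumerate}
\item[(a)] $\min\{T,\,dM^{1/r}+M\}$ for annotation, if $r<\alpha<r+1$;
\item[(b)] $\min\{T,\,dM^{1/r}+M\}$ for proper learning, if $2r-1<\alpha<2r+1$;
\item[(c)] $\min\{T,\,d+M\}$ for every type of output, on instances with $\OPT=0$;
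\item[(d)] $\min\{T,\,dM\}$ for classifiers, proper or not, under bandit feedback, if $\alpha>1$ or on instances with $\OPT=0$.
\end{enumerate}
The upper bounds also hold in the pool setting, with a further factor $\ln(N+1)$.
\end{theorem}

\subsection{Upper Bounds}
\begin{theorem}[Proof in Appendix~\ref{app:rank}]\label{thm:rank}
Suppose that Assumption~\ref{asp:pool} holds. Let $r\ge1$, $\gamma\in(0,1/6]$, $\delta\in(0,1)$ and
\[
\Delta=\frac{\ln M}{\gamma}\Big(M^{1/r}\ln|\cH|+M\ln\frac M\delta\Big).
\]
With probability at least $1-\delta$, the annotation and the proper output of \rankalg{} satisfy
\begin{equation}\label{eq:upper}
\Err(\hat y)\le(1+C\gamma)\,r\,\OPT+Cr\Delta,\qquad
\Err(\hat h)\le(1+C\gamma)(2r-1)\,\OPT+Cr\Delta.
\end{equation}
\end{theorem}
The additive term does not grow with $T$. The selections and annotations of \rankalg{} do not depend on $r$, so one run serves every step of the staircase.

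\begin{theorem}[Proof in Appendix~\ref{app:tiers}]\label{thm:tiers}
Suppose that Assumption~\ref{asp:stream} holds. Let $r\ge1$, $\gamma\in(0,1/6]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the outputs of \tiers{} satisfy \eqref{eq:upper} with
\[
\Delta=\frac r\gamma\Big(dM^{1/r}\ln(MT+1)+M\ln\frac{2rMT}\delta\Big).
\]
\end{theorem}

\subsection{Lower Bounds}
The next theorem shows that the factors $r$ and $2r-1$ in \eqref{eq:upper} are the right ones. It holds even if all proposals are announced before the first round and the output is chosen at the end.

\begin{theorem}[Proof in Appendix~\ref{app:stair}]\label{thm:stair}
Let $J,g,w\ge1$ and $Q\ge2$ be integers, and put $\nu=gw$. Suppose that $M\ge Q^2(Q^2w)^J$ and $T\ge(J+1)(Q+2)\nu$. There are a class of VC dimension at most $Jg+1$ and a distribution over instances, all with $\OPT=\nu$, on which every meta algorithm has
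\[
\E[\Err]\ge(1-1/Q)(J+1)\,\nu.
\]
If its output is a member of $\cH$, or a mixture of members, then $\E[\Err]\ge(1-2/Q)(2J+1)\,\nu$.
\end{theorem}

\begin{theorem}[Proof in Appendix~\ref{app:real}]\label{thm:bandit}
Let $d,M,T\ge2$. There are a class of VC dimension at most $d$ and a distribution over instances with $\OPT=0$ on which every classifier learned under bandit feedback has $\E[\Err]\ge\min\{T,dM\}/C$.
\end{theorem}

\begin{proposition}[Proof in Appendix~\ref{app:real}]\label{prop:basic}
Let $d,M\ge2$. There are a class of VC dimension at most $d$ and a distribution over instances with $\OPT=0$ on which every meta algorithm has $\E[\Err]\ge\min\{T,d+M\}/C$.
\end{proposition}

When the noise dominates the additive terms, the bounds match in their leading constants.

\begin{corollary}[Proof in Appendix~\ref{app:main}]\label{cor:ratio}
Fix $\beta\in(0,1)$ such that $1/\beta$ is not an integer, and let $r=\lceil1/\beta\rceil$. In the stream setting, let $d=M\to\infty$ and $T=\lceil M^{1+\beta}\ln M\rceil$. Over instances with $\OPT\le M^{1+\beta}$, the minimax expected error is $(r+o(1))M^{1+\beta}$ for annotation and $(2r-1+o(1))M^{1+\beta}$ for proper learning.
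\end{corollary}
For example, $\beta=0.4$ gives the factors three and five. With stationary candidates and the same $d$, $M$ and $T$, the algorithm of \citet{zhang2024} has excess population error $\widetilde O(M^{-\beta/2})$. This amounts to $o(M^{1+\beta})$ extra mistakes in $T$ examples, so the larger factors are due to drift.

\subsection{Time Complexity}
For fixed $(h,m)$, the weight of $(h,S,m)$ in \rankalg{} is $\pi_e\prod_{i\in S}W_i$, where $W_i$ collects the updates from candidate $i$. The sum over sets containing $i$ is therefore $(|\cH|M)^{-1}(W_i/M)\prod_{i'\ne i}(1-1/M+W_{i'}/M)$, and a round takes $O(|\cH|M^2)$ arithmetic operations. \tiers{} solves $r$ min-max empirical risk problems per round. These are statistical results, and we do not claim that either procedure is efficient for deep networks.

\subsection{Future Work}
For improper classifiers, parts (a) and (b) of Theorem~\ref{thm:main} give a lower and an upper bound. The exponent of $M$ is thus $\Theta(1/\alpha)$, but we have not located its jumps. We have also not determined the rates exactly at the jumps, or the logarithmic factors. Large batches and multi-class losses are natural next cases.

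\section{Consequences for the Candidate Set}
Accuracy on all proposals gives accuracy on every part of the data that some candidate covers. The meta algorithm need not know which candidate that is.

\begin{corollary}[Proof in Appendix~\ref{app:main}]\label{cor:class}
In the pool setting, suppose that all labels are given by a fixed $h^\star\in\cH$. Suppose that, given the past, $x_{t,i}$ has distribution $\mu_{t,i}$, and let $\bar\mu_i=\frac1T\sum_t\mu_{t,i}$. Run \rankalg{} with $\gamma=1/6$ and $r=\lceil\ln M\rceil$. With probability at least $1-\delta$, the following holds for all $\kappa\ge1$ and all distributions $P$ that are pointwise at most $\kappa$ times some mixture of $\bar\mu_1,\dots,\bar\mu_M$:
\[
\Pr_{x\sim P}\big(\hat h(x)\ne h^\star(x)\big)\le C\kappa\,\frac{(\ln M)^2\big(\ln|\cH|+M\ln(M/\delta)\big)}{T}.
\]
\end{corollary}
Take $P$ to be the distribution of a rare class or subgroup. Spending all $T$ labels on a source that covers $P$ in this sense gives the usual bound $\widetilde O(\kappa d/T)$. As long as $M\le d$, \rankalg{} attains that bound up to logarithmic factors for all subgroups at once. Without noise, it is therefore cheap to include many specialized candidates, provided that their proposals are inspected even when they are not labeled. With noise, Theorem~\ref{thm:stair} shows that additional candidates can conceal the informative ones.

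\appendix
\section{Two Lemmas}
The first lemma is a standard multiplicative martingale bound.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_T\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$, and let $V=\sum_t\E[Z_t\mid\mathcal F_{t-1}]$. For $\gamma\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\sum_tZ_t-V\Big|\le\gamma V+bu/\gamma.
\]
\end{lemma}
\begin{proof}
We have $e^x\le1+x+x^2$ for $|x|\le1$, and $Z_t^2\le bZ_t$. Hence
\[
\E[e^{\pm\gamma Z_t/b}\mid\mathcal F_{t-1}]\le\exp\big((\pm\gamma+\gamma^2)\E[Z_t\mid\mathcal F_{t-1}]/b\big).
\]
So $\exp\big([\pm\gamma(\sum_tZ_t-V)-\gamma^2V]/b\big)$ has mean at most one. Apply Markov's inequality for each sign.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $\gamma<1$. Suppose that for all $i\in[M]$ and $h\in\cH$,
\[
\sum_{t\notin R_i}|\hat y_{t,i}-y_{t,i}|\le E\qquad\text{and}\qquad|\widehat L_i(h)-L_{i,R_i}(h)|\le\gamma L_{i,R_i}(h)+\Delta'.
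\]
Then $\hat h$ in \eqref{eq:fit} satisfies $(1-\gamma)\Err(\hat h)\le(1+\gamma)\OPT+2E+2\Delta'$.
\end{lemma}
\begin{proof}
Let $G_i(h)$ be the bracket in \eqref{eq:fit}. The triangle inequality gives $|G_i(h)-L_i(h)|\le\gamma L_i(h)+E+\Delta'$. If $h^\star$ attains $\OPT$, then for every $i$,
\[
(1-\gamma)L_i(\hat h)\le G_i(\hat h)+E+\Delta'\le\max_{i'}G_{i'}(h^\star)+E+\Delta'\le(1+\gamma)\OPT+2E+2\Delta'.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
All weights stay positive, and specialists with $S=[M]$ and $m=M$ are always awake, so the annotations are well defined. Put $\ell_{t,i}=|\hat y_{t,i}-y_{t,i}|$ for every $i$. For $e=(h,S,m)$, let $\chi^e_{t,i}$ indicate that $e$ is awake for $i$ in round $t$, and define
\[
\widehat E_e=\sum_t\chi^e_{t,a_t}\Lambda k_{t,a_t}\ell_{t,a_t},\qquad
\widehat L_e=\sum_t\chi^e_{t,a_t}\Lambda k_{t,a_t}\ell_{t,a_t}(h),\qquad
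L_e=\sum_{t,i}\chi^e_{t,i}\ell_{t,i}(h).
\]
For $0\le m\le M$, define the true and the estimated loss that candidate $i$ incurs while its rank exceeds $m$:
\[
E_i^{>m}=\sum_{t:\,k_{t,i}>m}\ell_{t,i},\qquad \widehat E_i^{>m}=\sum_{t:\,k_{t,i}>m}\one\{a_t=i\}\Lambda k_{t,i}\ell_{t,i}.
\]
The final score of $i$ is $\widehat E_i=\widehat E_i^{>0}$.

\textbf{Step 1: a bound for each specialist.}
For a binary label, the loss is affine in the prediction. The definition of $\hat y_{t,i}$ therefore gives
\[
\sum_{e=(h,S,m)}\chi^e_{t,i}\,\frac{w_e}{m}\big(\ell_{t,i}-\ell_{t,i}(h)\big)=0\qquad\text{for every }i.
\]
So the update preserves the total weight, and each final weight is at most one. Each update factor has the form $1+x$ with $|x|\le\gamma$, and $\ln(1+x)\ge x-x^2\ge x-\gamma|x|$. We sum this over the rounds and use $|\ell_{t,i}-\ell_{t,i}(h)|\le\ell_{t,i}+\ell_{t,i}(h)$ to get
\begin{equation}\label{eq:prod}
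(1-\gamma)\widehat E_e\le(1+\gamma)\widehat L_e+\frac{\Lambda m}{\gamma}\ln\frac1{\pi_e}.
\end{equation}

\textbf{Step 2: concentration.}
Let $\mathcal F_{t-1}$ contain the past together with the proposals and labels of round $t$. The increments of $\widehat L_e$ lie in $[0,\Lambda m]$, and their conditional means sum to $L_e$. Those of $\widehat E_i^{>m}$ lie in $[0,\Lambda M]$, and their conditional means sum to $E_i^{>m}$. Let $u_e=\ln(4/(\delta\pi_e))$. By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta$,
\begin{align}
|\widehat L_e-L_e|&\le\gamma L_e+\Lambda mu_e/\gamma&&\text{for all }e=(h,S,m),\label{eq:c1}\\
(1-\gamma)E_i^{>m}&\le\widehat E_i^{>m}+\Lambda M\ln(4M^2/\delta)/\gamma\le\widehat E_i^{>m}+C\Delta&&\text{for all }i,m.\label{eq:c2}
\end{align}
We work on this event. It covers all specialists, so we may choose them in hindsight. Since $(1-1/M)^M\ge1/4$, we have $u_e\le\ln|\cH|+C|S|\ln(M/\delta)$ for nonempty $S$. By \eqref{eq:cut} and $\Lambda\le C\ln M$,
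\begin{equation}\label{eq:share}
\frac{\Lambda mu_e}{\gamma|S|}\le C\Delta\qquad\text{whenever }m=m_{j-1}\text{ and }|S|=m_j.
\end{equation}

\textbf{Step 3: a recursion over ranks.}
Let $\lambda_j$ be the $m_j$-th largest final score, and let $b_j=\max_i\widehat E_i^{>m_j}$. Note that $b_0=0$. We claim that for $1\le j\le r$,
\begin{equation}\label{eq:rec}
b_j\le\lambda_j+\Lambda M,\qquad\lambda_j\le b_{j-1}+\frac{(1+\gamma)^2}{1-\gamma}\OPT+C\Delta.
\end{equation}
For the first inequality, consider the last round in which the rank of $i$ exceeds $m_j$, if there is one. At the start of that round, at least $m_j$ candidates have a score at least that of $i$. Scores never decrease, so the score of $i$ is then at most $\lambda_j$. The round itself adds at most $\Lambda M$.

For the second inequality, let $S$ consist of $m_j$ candidates with the largest final scores. Let $h^\star$ attain $\OPT$, and take $e=(h^\star,S,m_{j-1})$. Then
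\[
\widehat E_e=\sum_{i\in S}\big(\widehat E_i-\widehat E_i^{>m_{j-1}}\big)\ge m_j(\lambda_j-b_{j-1}),\qquad L_e\le m_j\OPT.
\]
Substitute these in \eqref{eq:prod} and \eqref{eq:c1}, divide by $m_j$, and use \eqref{eq:share}. This proves \eqref{eq:rec}. Since $\Lambda M\le C\Delta$, induction gives
\[
\max\{\lambda_j,b_j\}\le j\big((1+C\gamma)\OPT+C\Delta\big)\qquad(1\le j\le r).
\]

\textbf{Step 4: the two outputs.}
Since $m_r=1$, the largest final score is $\lambda_r$. The bound on $\Err(\hat y)$ follows from \eqref{eq:c2} with $m=0$.

For $\hat h$, the annotation error outside $R_i$ is $E_i^{>m_{r-1}}$. By \eqref{eq:c2} and the bound on $b_{r-1}$, it is at most $E:=(1+C\gamma)(r-1)\OPT+Cr\Delta$. For $e=(h,\{i\},m_{r-1})$ we have $\widehat L_e=\widehat L_i(h)$ and $L_e=L_{i,R_i}(h)$. So \eqref{eq:c1} and \eqref{eq:share} give the second hypothesis of Lemma~\ref{lem:fit} with $\Delta'=C\Delta$. That lemma gives the bound on $\Err(\hat h)$.\qed

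\section{Proof of Theorem~\ref{thm:tiers}}\label{app:tiers}
The sequence is fixed, so we may fix $h^\star$ attaining $\OPT$. By Sauer's lemma, $\cH$ has at most $e^D$ restrictions to the proposals, where $D=d\ln(MT+1)$. Union bounds over $h$ refer to these restrictions, which the algorithm need not know. Put $\iota=\ln(2rMT/\delta)$.

We realize the selections as follows. For every round, tier $j$ and role, draw an independent uniform index in $[m_j]$. The index of the tier and role assigned to round $t$ specifies which member of $A_{j_t}(t)$ is selected.

\textbf{Step 1: concentration.}
With probability at least $1-\delta$, the following three statements hold for every tier $j$.

\emph{(i) For every $h$, every set $S$ of $m_{j+1}$ candidates, and all intervals $(I_i)_{i\in S}$ such that $i$ is in tier $j$ throughout $I_i$,}
\[
\Big|\sum_{i\in S}\big(\Tr_j(i,I_i,h)-L_{i,I_i}(h)\big)\Big|\le\gamma\sum_{i\in S}L_{i,I_i}(h)+C|S|\Delta.
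\]
To see this, fix $h$, $S$ and arbitrary intervals. The increments of $\sum_{i\in S}\Tr_j(i,I_i,h)$ lie in $[0,2rm_j]$. Their conditional means are $\sum_{i\in S}\one\{t\in I_i,\ i\in A_j(t)\}\ell_{t,i}(h)$, which sum to $\sum_{i\in S}L_{i,I_i}(h)$ whenever the membership condition holds. There are at most $e^D(M(T+1)^2)^{|S|}$ choices. Apply Lemma~\ref{lem:conc} with $u=D+C|S|\iota$, and note that $2rm_ju/(\gamma|S|)\le C\Delta$ by \eqref{eq:cut}.

\emph{(ii) For every $i$ and every interval $I$, $\Tr_j(i,I,h^\star)\le(1+\gamma)\OPT+C\Delta$.}

This is the same argument for one candidate, with $u=C\iota$. No union bound over $h$ is needed.

\emph{(iii) For every $t$ and $i$, with $I=I_{j,i}(t)$ and $h=h_{j,t}$,}
\[
|\Te_j(i,I,h)-L_{i,I}(h)|\le3\gamma L_{i,I}(h)+C\Delta.
\]
Let $L'_{i,I}(h)$ be $2r$ times the sum of $\ell_{s,i}(h)$ over all testing rounds $s\in I$ of tier $j$, whether or not $i$ was selected. Lemma~\ref{lem:conc} with $b=2r$ and $u=D+C\iota$ gives $|L'_{i,I}(h)-L_{i,I}(h)|\le\gamma L_{i,I}(h)+C\Delta$ for all $i$, $I$ and $h$.

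Now condition on the tiers and roles assigned to all rounds, and on all indices except the testing indices of tier $j$. By induction on $j$, the sets $A_j(\cdot)$ depend only on the assignments and on the indices of tiers $0,\dots,j-1$. The hypotheses $h_{j,t}$ depend in addition only on the training indices of tier $j$. So $A_j(\cdot)$, $I$ and $h$ are now fixed, and $\Te_j(i,I,h)$ is a sum of independent terms in $[0,2rm_j]$ with mean $L'_{i,I}(h)$. Lemma~\ref{lem:conc} with $u=C\iota$ gives $|\Te_j(i,I,h)-L'_{i,I}(h)|\le\gamma L'_{i,I}(h)+C\Delta$ for all $t$ and $i$. The two estimates together give (iii).

\textbf{Step 2: candidates that are not promoted are well fitted.}
We claim that, with $\nu'=(1+C\gamma)\OPT+C\Delta$ for a large enough $C$,
\begin{equation}\label{eq:cert}
i\in A_j(t+1)\setminus A_{j+1}(t+1)\quad\Longrightarrow\quad L_{i,I_{j,i}(t)}(h_{j,t})\le\nu'.
\end{equation}
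For $t=0$ the stay is empty. Let $t\ge1$. By (ii) and the choice of $h_{j,t}$, its training estimate on the stay of every member of $A_j(t+1)$ is at most $(1+\gamma)\OPT+C\Delta$. If $j=r-1$, then $m_{j+1}=1$, and (i) with $S=\{i\}$ proves \eqref{eq:cert}.

If $j<r-1$, apply (i) to $S=A_{j+1}(t+1)$ and the stays of its members in tier $j$. The average true loss of $h_{j,t}$ on these stays is at most $(1+C\gamma)\OPT+C\Delta$, so the same bound holds for some $i'\in S$. By (iii), the test estimate of $i'$ satisfies a bound of the same form. The test estimate of $i$ is no larger, because $i'$ was promoted and $i$ was not. Applying (iii) to $i$, with $1-3\gamma\ge1/2$, proves \eqref{eq:cert}.

\textbf{Step 3: the two outputs.}
Fix $i$, and let $j$ and $s_0,\dots,s_j$ be as in the definition of the annotation. Suppose that $l<j$ and $s_l<s_{l+1}$, and put $t=s_{l+1}-2$. Then $i\in A_l(t+1)\setminus A_{l+1}(t+1)$ and $I_{l,i}(t)=[s_l,t]$. By \eqref{eq:cert}, the annotation makes at most $\nu'+1$ mistakes on $[s_l,s_{l+1}-1]$. By \eqref{eq:cert} with $t=T$, it makes at most $\nu'$ mistakes on $[s_j,T]$. There are at most $r$ intervals, so $\Err(\hat y)\le r(\nu'+1)$.

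The complement of $R_i$ consists of at most $r-1$ of these intervals. Statement (i) for tier $r-1$ controls $\widehat L_i(h)$ for all $h$. Lemma~\ref{lem:fit} with $E=(r-1)(\nu'+1)$ and $\Delta'=C\Delta$ gives the bound on $\Err(\hat h)$.\qed

\section{Proof of Theorem~\ref{thm:stair}}\label{app:stair}
In all lower bounds we fix a distribution over instances, so we may assume that the meta algorithm is deterministic. Its \emph{transcript} is everything that it observes.

\textbf{Candidates and rounds.}
Let $X=[T]\times[M]$ and $x_{t,i}=(t,i)$. Take a complete tree of depth $J$ with branching factor $b=Q^2w$, and place $Q^2$ candidates at each leaf. A candidate is \emph{under} a node if its leaf lies in that node's subtree. For a leaf $v$, let $v_j$ be its ancestor at depth $j$, so that $v_0$ is the root and $v_J=v$. The rounds are divided, in order, into
\begin{itemize}
\item \emph{pattern phases} $1,\dots,J$, each with $Q\nu$ rounds indexed by $(c,q,s)\in[g]\times[Q]\times[w]$;
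\item a \emph{noise phase} with $\nu$ blocks of $Q$ rounds;
\item a \emph{signature phase} with $(2J+1)\nu$ rounds.
\end{itemize}
These fit within $T$ rounds. On all remaining rounds and candidates, every label and every hypothesis is zero.

\textbf{The class.}
For a leaf $v$ and patterns $\sigma_1,\dots,\sigma_J:[g]\to[Q]$, let $h_{v,\sigma}(t,i)=1$ in exactly two cases:
\begin{itemize}
\item $t$ is round $(c,q,s)$ of pattern phase $j$, candidate $i$ is under $v_j$, and $q=\sigma_j(c)$;
\item $t$ is in the signature phase and $i$ is under $v$.
\end{itemize}
The positive set of $h_{v,\sigma}$ is a union of $Jg+1$ cells, one for each pair $(j,c)$ and one for the signature. Every hypothesis is constant on each cell. A shattered set lies in the positive set of some hypothesis and meets each cell at most once. So the VC dimension is at most $Jg+1$.

\textbf{The labels.}
Draw a uniform leaf $v$. Independently, draw a uniform pattern $\tau_u:[g]\to[Q]$ for each non-root node $u$. In round $(c,q,s)$ of pattern phase $j$, a candidate under a child $u$ of $v_{j-1}$ has label $\one\{q=\tau_u(c)\}$. In each block of the noise phase, each candidate under $v$ has one positive label, at an independent uniform position. In the signature phase, the candidates under $v$ have label one. All other labels are zero.

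Let $h^\star=h_{v,\sigma}$ with $\sigma_j=\tau_{v_j}$. On a candidate under $v_{j-1}$ but not under $v_j$, it misses the $\nu$ positives of phase $j$ and makes no other mistake. On a candidate under $v$, it misses only the $\nu$ positives of the noise phase. Every hypothesis misses those, so $\OPT=\nu$.

\textbf{The true patterns are rarely observed.}
Call $(j,c)$ \emph{touched} if a candidate under $v_j$ is selected in some round $(c,q,s)$ of phase $j$. Condition on $v_{j-1}$ and on all patterns. This determines all labels through phase $j$, and hence all selections through phase $j$. The node $v_j$ is still a uniform child of $v_{j-1}$. So the expected number of selections under $v_j$ in phase $j$ is at most $Q\nu/b=g/Q$. The number $U$ of untouched pairs therefore satisfies
\[
\E U\ge(1-1/Q)Jg.
\]
From now on, condition on $v$ and the transcript. These determine the output and the set of untouched pairs. If $(j,c)$ is untouched, no observed label depends on $\tau_{v_j}(c)$, so it is still uniform on $[Q]$. We bound $\Err$ from below by the average error of the $Q^2$ candidates under $v$.

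\textbf{Annotations.}
Fix a candidate under $v$ and an untouched pair. Each of the corresponding $Qw$ labels is one with probability $1/Q\le1/2$, so any prediction has expected loss at least $1/Q$ on it. The pattern phases thus contribute at least $wU$.

The noise phase has $Q^2\nu$ pairs of a candidate under $v$ and a block, and only $Q\nu$ rounds. So at least $(1-1/Q)Q^2\nu$ of these pairs contain no observed label. Each contributes expected loss at least one, by the same argument. The conditional expectation of the average error is at least $wU+(1-1/Q)\nu$. Taking expectations gives $(1-1/Q)(J+1)\nu$.

\textbf{Proper outputs.}
Consider a hypothesis $h_{v',\sigma}$ and a candidate under $v$. If $v'=v$, the hypothesis makes $\nu$ mistakes in the noise phase. For each untouched pair, $\sigma_j(c)\ne\tau_{v_j}(c)$ with probability $1-1/Q$, and then it makes $w$ false positives and $w$ false negatives. Its conditional expected error is at least
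\[
\nu+2w(1-1/Q)U.
\]
If $v'\ne v$, it makes $(2J+1)\nu$ mistakes in the signature phase, which is at least this quantity because $U\le Jg$. By linearity the bound also holds for mixtures. Its expectation is at least $\nu+2J(1-1/Q)^2\nu\ge(1-2/Q)(2J+1)\nu$.\qed

\section{Proofs of Theorem~\ref{thm:bandit} and Proposition~\ref{prop:basic}}\label{app:real}
We use an elementary fact. For reals $G,W,V\ge1$ there are positive integers $g\le G$ and $w\le W$ with
\begin{equation}\label{eq:round}
\tfrac14\min\{V,GW\}\le gw\le V.
\end{equation}
Indeed, take $g=\lfloor\min\{G,V\}\rfloor$ and $w=\lfloor\min\{W,V/g\}\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Apply \eqref{eq:round} with $G=d$, $W=M/2$ and $V=T/2$, and put $Q=2w+1$. The domain is $[M]\times[g]\times[Q]$, together with a null point on which all hypotheses vanish. For $i\in[M]$ and $\sigma:[g]\to[Q]$, let $h_{i,\sigma}(i',c,q)=1$ exactly when $i'=i$ and $q\ne\sigma(c)$.

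The points of a shattered set share their first coordinate. If two of them also share $c$, a hypothesis that vanishes on both vanishes on the whole set, so the set has only two points. The VC dimension is thus at most $\max\{g,2\}\le d$.

Draw a uniform $i^\star\in[M]$ and independent uniform patterns $\tau_1,\dots,\tau_M$. All labels are given by $h_{i^\star,\tau_{i^\star}}$. There are two phases, each with $w$ rounds for every $c\in[g]$.
\begin{itemize}
\item In the rounds for $c$ of the first phase, each candidate $i$ proposes $(i,c,\tau_i(c))$. Its label is zero.
\item In the rounds for $c$ of the second phase, candidates $1$ and $2$ propose independent uniform points $(i^\star,c,q)$ with $q\ne\tau_{i^\star}(c)$. Their labels are one.
\end{itemize}
All other proposals are the null point.

Call $c$ \emph{touched} if $i^\star$ is selected in a first-phase round for $c$. The first phase is independent of $i^\star$, so the expected number of touched values is at most $gw/M\le g/2$.

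Condition on $i^\star$ and the transcript, which determine the output $f$. Fix an untouched $c$. Let $O\subseteq[Q]$ be the set of values $q$ observed for $c$ in the second phase, so that $|O|\le w$. All values of $\tau_{i^\star}(c)$ outside $O$ give the transcript the same likelihood, and values in $O$ are impossible. So $\tau_{i^\star}(c)$ is uniform on $[Q]\setminus O$.

Let $\phi$ be the average of $f(i^\star,c,q)$ over $q\notin O$. The expected loss of $f$ on the first-phase proposals of $i^\star$ for $c$ is $w\phi$. At least $w$ second-phase proposals of candidates $1$ and $2$ for $c$ were never seen. Each lies outside $O$ with probability $(Q-1-|O|)/(Q-1)\ge1/2$, and is then uniform on $[Q]\setminus O$ by symmetry. Together they contribute expected loss at least $w(1-\phi)/2$.

Each untouched $c$ therefore contributes at least $w/2$ to the expectation of $L_{i^\star}(f)+L_1(f)+L_2(f)$, and this sum is at most $3\Err$. Hence $\E[\Err]\ge gw/12\ge\min\{T,dM\}/96$.
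\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $x_{t,i}=(t,i)$. We give two constructions and use the stronger one. Labels that are not mentioned are zero.

First let $n=\min\{T,\lfloor d/2\rfloor\}$. The class consists of all labelings of the first $n$ proposals of candidates $1$ and $2$, and the target is uniform in the class. At least $n$ of these $2n$ labels are unobserved, and each has expected loss $1/2$. So $\E[\Err]\ge n/4$.

Next suppose that $M\ge4$, and let $n=\min\{T,\lfloor M/2\rfloor\}$. Let $h_i$ be the indicator of the first $n$ proposals of candidate $i$. These hypotheses form a class of VC dimension one. The target is $h_{i^\star}$ for a uniform $i^\star$.

Run the meta algorithm on all-zero labels. Let $S$ be the set of candidates not selected in the first $n$ rounds, so that $|S|\ge M/2\ge2$, and let $z_i=\sum_{t\le n}\hat y_{t,i}$. The run is the same whenever $i^\star\in S$. For distinct $i,i'\in S$, the error is at least $n-z_i$ under target $h_i$ and at least $z_i$ under target $h_{i'}$. Averaging over pairs, the mean error over targets in $S$ is at least $n/2$. So $\E[\Err]\ge n/4$.
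\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and the Corollaries}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} We always have $\Err\le T$. Apply Theorem~\ref{thm:tiers}, or Theorem~\ref{thm:rank} in the pool setting, with $\delta=1/T$. The failure event adds at most one to the expectation. For (a) and (b), choose $\gamma$ so that the coefficient of $\OPT$ in \eqref{eq:upper} is at most $\alpha$. For (c), take $r=\lceil\ln M\rceil$ and $\gamma=1/6$. For (d), take $r=1$, with $\gamma$ chosen in the same way. Then $R_i=[T]$ for every $i$, and neither the selections nor \eqref{eq:fit} use an unchosen proposal.

\emph{Lower bounds.} Parts (c) and (d) follow from Proposition~\ref{prop:basic} and Theorem~\ref{thm:bandit}. For (a) and (b), Proposition~\ref{prop:basic} supplies the term $M$, so it remains to prove a bound of order $\min\{T,dM^{1/r}\}$. Take $J=r$. Choose $Q$, depending only on $\alpha$, so that the relevant coefficient of $\nu$ in Theorem~\ref{thm:stair} exceeds $\alpha$. Put
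\[
G=\frac{d-1}{r},\qquad W=\frac{(M/Q^2)^{1/r}}{Q^2},\qquad V=\frac{T}{(r+1)(Q+2)}.
\]
If all three are at least one, choose $g$ and $w$ by \eqref{eq:round}. Theorem~\ref{thm:stair} then gives $\alpha$-regret $\Omega_\alpha(gw)=\Omega_\alpha(\min\{T,dM^{1/r}\})$. Otherwise one of $d$, $M$ and $T$ is bounded in terms of $\alpha$. In that case $\min\{T,dM^{1/r}\}=O_\alpha(\min\{T,d+M\})$, and Proposition~\ref{prop:basic} suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
We have $r\ge2$ and $1/r<\beta<1/(r-1)$. In Theorem~\ref{thm:tiers}, take $\gamma=1/\ln M$ and $\delta=1/T$. Then $\Delta=o(M^{1+\beta})$, which gives both upper bounds.

For the lower bounds, fix $Q$ and take $J=r-1$, $g=\lfloor(M-1)/J\rfloor$ and $w=\lfloor JM^\beta\rfloor$. Then $(1-o(1))M^{1+\beta}\le gw\le M^{1+\beta}$. Since $\beta J<1$, the hypotheses of Theorem~\ref{thm:stair} hold for large $M$. Let $M\to\infty$, and then $Q\to\infty$.
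\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Apply Lemma~\ref{lem:conc} to $Z_t=\ell_{t,i}(h)$ with parameter $1/2$, conditioning on the history before the proposals of round $t$. A union bound over $h$ and $i$ shows that, with probability at least $1-\delta/2$,
\[
T\Pr_{x\sim\bar\mu_i}\big(h(x)\ne h^\star(x)\big)\le2L_i(h)+4\ln(4M|\cH|/\delta)\qquad\text{for all }h\text{ and }i.
\]
Take $h=\hat h$. Bound $L_i(\hat h)$ by Theorem~\ref{thm:rank} with failure probability $\delta/2$, using $\OPT=0$ and $M^{1/r}\le e$. Finally, average over the mixture and multiply by $\kappa$.
\end{proof}

\end{document}
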